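# A short proof of the minimax rate for sparse correlation matrices of semiparametric Gaussian copulas

Claude

*Autonomous unpublished manuscript*

Xue and Zou found the minimax rate, under the matrix $\ell_1$-norm and $\ell_2$-norm, for estimating a Gaussian copula correlation matrix whose columns lie in a weak $\ell_q$ ball. The hard part of their result is the $\ell_2$ lower bound, which they take from the Le Cam–Assouad analysis of Cai and Zhou. We give a short, self-contained proof of the whole result. Our lower bound uses one application of the Cauchy–Schwarz inequality and a rank-one determinant update. It also allows the radius of the ball to be larger by a factor of $\log p$.

**Keywords and phrases:** Correlation matrix, Gaussian copula, Minimax lower bound, Second moment method, Thresholding, Weak $\ell_q$ ball.

## 1. INTRODUCTION

Measurements are often skewed or heavy-tailed on the scale on which they are recorded. A Gaussian copula accommodates such data by asking for normality only after each variable has been put on a suitable, unknown scale.

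> *The semiparametric Gaussian copula model:* for some unknown increasing functions $f_1,\ldots,f_p$ and some correlation matrix $\Sigma=(\sigma_{ij})$,
> $$(f_1(X_1),\ldots,f_p(X_p))'\sim N_p(0,\Sigma). \tag{1}$$

We observe $n\ge2$ independent copies of $(X_1,\ldots,X_p)'$, where $p\ge2$. Xue and Zou [15] determined how well a sparse $\Sigma$ can be estimated from these data. They quote their lower bound from [5] and their main concentration inequality from [14]. Our aim is to answer their two questions by elementary arguments that use neither result.

1. Why must every estimator incur an error of the stated order?
2. Why does thresholding rank correlations achieve that order?

For $0\le q<1$ and $c_{n,p}>0$, let $\mathcal G_q$ consist of the models (1) for which
$$|\sigma_{[-j]j}|_{(l)}^q\le c_{n,p}/l,\qquad 1\le j\le p,\quad 1\le l\le p-1. \tag{2}$$
Here $|\sigma_{[-j]j}|_{(l)}$ is the $l$-th largest absolute off-diagonal entry of column $j$, and $0^0=0$. We write $\|A\|_{\ell_1}$ for the largest absolute column sum of $A$ and $\|A\|_{\ell_2}$ for its spectral norm. For symmetric $A$ we have $\|A\|_{\ell_2}\le\|A\|_{\ell_1}$. Estimators are taken to be symmetric, as is implicit in [15]; see Section 3 for general ones.

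**Theorem 1.** *Suppose that $p\ge n^\nu$ for some $\nu>1$ and that, for some $M\ge1$,*
$$(\log p/n)^{q/2}\le c_{n,p}\le M(n/\log p)^{(1-q)/2}. \tag{3}$$
*Then, with $c=(1-1/\nu)/(480M^2)^2$,*
$$\inf_{\widehat\Sigma}\sup_{\mathcal G_q}E\|\widehat\Sigma-\Sigma\|_{\ell_1}^2\ \ge\ \inf_{\widehat\Sigma}\sup_{\mathcal G_q}E\|\widehat\Sigma-\Sigma\|_{\ell_2}^2\ \ge\ c\,c_{n,p}^2(\log p/n)^{1-q}.$$

**Theorem 2.** *Let $\widehat\Sigma^*$ be the rank-based thresholding estimator of [15], recalled in Section 2.2. If $c_{n,p}\ge(\log p/n)^{q/2}$, then, with $C=\{100\pi/(1-q)\}^2$,*
$$\sup_{\mathcal G_q}E\|\widehat\Sigma^*-\Sigma\|_{\ell_2}^2\ \le\ \sup_{\mathcal G_q}E\|\widehat\Sigma^*-\Sigma\|_{\ell_1}^2\ \le\ C\,c_{n,p}^2(\log p/n)^{1-q}.$$

These are Theorems 1 and 2 of [15]. The upper limit in (3) is $\log p$ times the limit $Mn^{(1-q)/2}(\log p)^{(q-3)/2}$ imposed in [5, 15]. A lower limit on $c_{n,p}$ is left unstated in [15], but both theorems are false without one. Section 3 treats the smaller radii.

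Short proofs were already known for parts of Theorem 1. For the $\ell_1$-norm, studied in [4], Rigollet and Tsybakov [13] gave a Fano-type argument under essentially condition (3). Their matrices perturb a single row and column, and are too close in the $\ell_2$-norm to give the rate above. Testing the identity against sparse alternatives also yields lower bounds. However, Cai and Wu [3] showed that testing is easier than estimation once the columns have many more than $p^{1/3}$ nonzero entries, and Theorem 1 includes this regime. For the full $\ell_2$ bound we know of no earlier argument other than that of [5], which is still the one cited in recent work [9].

From [5] we keep the form of the least favorable matrices, a sparse off-diagonal block with one unknown bit per row, and the reduction to Hamming loss. We replace their Le Cam–Assouad lemma and the affinity bound for Gaussian mixtures (their Lemma 6), which is the main difficulty of their proof. Using a $\chi^2$-divergence to bound estimation risk is a known device; see [1, 6, 7]. Our contribution is to generate the block one entry at a time, so that the divergence from $N_p(0,I)$ can be bounded in a few lines. For the upper bound we only streamline known arguments [2, 4, 10, 14, 15].

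Section 2 reduces each theorem to one inequality. Section 3 discusses the method and the hypotheses. The two inequalities are proved in the Appendix.

## 2. MAIN RESULTS

Put
$$\delta=(\log p/n)^{1/2},\qquad s=c_{n,p}\delta^{-q}.$$
The rate in both theorems is $s^2\delta^2$, and (3) reads $1\le s\le M/\delta$. The first inequality in each theorem is the comparison of norms noted above.

### 2.1 Proof of the lower bound

It is enough to consider normal data, which satisfy (1) with $f_j(x)=x$.

**Proposition 1.** *Let $p\ge3$, and let the integer $k\ge1$ and the number $\varepsilon>0$ satisfy*
$$k\le 1+p/12,\qquad k\varepsilon\le 1/10,\qquad n e^{4n\varepsilon^2}\le p. \tag{4}$$
*Let $\mathcal F$ be the set of correlation matrices with at most $k$ nonzero off-diagonal entries per column, each equal to $\pm\varepsilon$. Every estimator based on $n$ independent observations from $N_p(0,\Sigma)$ satisfies*
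$$\max_{\Sigma\in\mathcal F}E\|\widehat\Sigma-\Sigma\|_{\ell_2}^2\ge k^2\varepsilon^2/16 .$$

*Proof.* Let $m=\lfloor p/3\rfloor$, so that $p-m\le4m$. We build a random $m\times(p-m)$ zero-one matrix $B$. Start from the zero matrix and go through the rows in order, inserting $k$ ones into each row, one at a time. Each one goes into a uniformly chosen *available* column, meaning a column that has fewer than $k$ ones and has a zero in the current row.

Earlier rows have filled at most $m-1$ columns, and the current row excludes at most $k-1$ more. The number of available columns is therefore always at least
$$(p-m)-(m-1)-(k-1)\ge p/4. \tag{5}$$
At the end, $B$ has row sums equal to $k$ and column sums at most $k$.

Independently of $B$, draw $u$ uniformly from $\{-1,1\}^m$. Let $D_u=\operatorname{diag}(u)$ and
$$\Sigma=I+A,\qquad A=\varepsilon\begin{pmatrix}0&D_uB\\ B'D_u&0\end{pmatrix}. \tag{6}$$
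Since $\|A\|_{\ell_2}\le\|A\|_{\ell_1}\le k\varepsilon\le1/10$, the matrix $\Sigma$ is positive definite and lies in $\mathcal F$. For the rest of this proof, $E$ averages over $u$, $B$ and the data.

Let $v$ consist of $m$ zeros followed by $p-m$ ones. Then $(\Sigma v)_i=k\varepsilon u_i$ for $i\le m$. Guess $u_i$ by the sign of $(\widehat\Sigma v)_i$, guessing $+1$ at zero, and let $H$ be the number of wrong guesses. Each wrong guess gives a coordinate of $(\widehat\Sigma-\Sigma)v$ of absolute value at least $k\varepsilon$. Hence
$$\|\widehat\Sigma-\Sigma\|_{\ell_2}^2\ge \frac{k^2\varepsilon^2H}{4m}. \tag{7}$$
It remains to show that $EH\ge m/4$.

Let $L_u$ be the density of the sample given $u$, with $B$ averaged out, relative to $N_p(0,I)^{\otimes n}$. Let $E_0$ denote expectation when $u$ is uniform and the sample is drawn from $N_p(0,I)^{\otimes n}$ independently of $u$. In Appendix A.1 we prove
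$$E_0L_u^2\le\exp(8mk^2\varepsilon^2). \tag{8}$$
Under $E_0$ the guesses are independent of $u$. Thus $H$ is binomial$(m,1/2)$ and $E_04^{-H}=(5/8)^m$. The Jensen and Cauchy–Schwarz inequalities give
$$4^{-EH}\le\big(E2^{-H}\big)^2=\big(E_0[L_u2^{-H}]\big)^2\le\Big(\tfrac58e^{0.08}\Big)^m\le4^{-m/4},$$
because $\frac58e^{0.08}<0.68<4^{-1/4}$. So $EH\ge m/4$, and (7) finishes the proof. $\square$

To deduce Theorem 1, note that $p\ge n^\nu>2$, and take
$$k=\Big\lceil\frac{s}{12M}\Big\rceil,\qquad \varepsilon=a\delta,\qquad a=\frac{(1-1/\nu)^{1/2}}{10M}.$$
Since $s\ge1$, we have $k\le s$. The three conditions in (4) follow, in order, from
$$s/M\le1/\delta\le\sqrt n\le p,\qquad k\varepsilon\le as\delta\le aM,\qquad ne^{4n\varepsilon^2}\le p^{1/\nu+4a^2}.$$
Also $k\varepsilon^q\le s\delta^q=c_{n,p}$, so every matrix in $\mathcal F$ satisfies (2). By Proposition 1, the minimax $\ell_2$ risk is at least $\{as\delta/(48M)\}^2=cs^2\delta^2$. This proves Theorem 1.

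### 2.2 The adaptive estimator and the upper bound

Let $\hat r_{ij}$ be Spearman's coefficient, the sample correlation between the ranks of variables $i$ and $j$. Put $\hat r^s_{ij}=2\sin(\pi\hat r_{ij}/6)$. The estimator $\widehat\Sigma^*$ of [15] has unit diagonal and off-diagonal entries
$$\hat\sigma^*_{ij}=\hat r^s_{ij}\,\mathbf 1\{|\hat r^s_{ij}|>\lambda\},\qquad \lambda=40\pi\delta .$$
It involves neither $q$ nor $c_{n,p}$. In Appendix A.2 we prove that, for all $n,p\ge2$ and all $c_{n,p}>0$,
$$\sup_{\mathcal G_q}\big(E\|\widehat\Sigma^*-\Sigma\|_{\ell_1}^2\big)^{1/2}\le\Big(\frac{60\pi s}{1-q}+\frac{40\pi}{p^{7}}\Big)\delta. \tag{9}$$
For $s\ge1$ the right side is at most $100\pi s\delta/(1-q)$. This proves Theorem 2.

## 3. DISCUSSION

The proof in [5] examines one bit at a time. It must keep an affinity bounded away from zero, and its reference covariance depends on all the other rows. We examine all $m$ bits together. Blind guessing is exponentially unlikely to get most of them right, so an exponentially large second moment is acceptable and the identity can serve as the only reference covariance. The determinant that results is updated exactly, with no expansion and no remainder term.

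We next consider the radii excluded by the lower limit in (3), namely $s<1$, keeping the other hypotheses of Theorem 1.

- If $q=0$, then (2) forces $\Sigma=I$ and the minimax risk is zero.
- If $q>0$, Proposition 1 with $k=1$ and $\varepsilon=as^{1/q}\delta$ gives the lower bound $a^2s^{2/q}\delta^2/16$. The constant estimator $I$ has squared error at most $(\sum_{l\ge1}l^{-1/q})^2s^{2/q}\delta^2$ in either norm. The minimax risk is therefore of order $s^{2/q}\delta^2$, and the lower bound of order $s^2\delta^2$ holds exactly when $s$ stays bounded away from zero.

Thus the argument gives the lower bound of [15] wherever that bound is true. By (9), Theorem 2 holds unchanged for $s\ge p^{-7}$. It cannot hold for all $s>0$: when $\lambda<1$, the risk of $\widehat\Sigma^*$ at $\Sigma=I$ is positive and does not depend on $s$.

Finally, Proposition 1 does not use the symmetry of $\widehat\Sigma$. Replacing an arbitrary estimator by a nearest symmetric matrix in the $\ell_1$-norm at most doubles its $\ell_1$ error. Both lower bounds therefore hold for nonsymmetric estimators too, with $c/4$ in place of $c$ for the $\ell_1$-norm.

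## APPENDIX A. TECHNICAL PROOFS

### A.1 Proof of Equation (8)

Fix $u$. Let $\tilde B$ be an independent copy of $B$, and define $\tilde A$ by (6) from $\tilde B$ and the same $u$. The matrix $Q=(I+A)^{-1}+(I+\tilde A)^{-1}-I$ is positive definite, since $A$ and $\tilde A$ have norm at most $1/10$. It satisfies $(I+A)Q(I+\tilde A)=I-A\tilde A$. Writing $\phi_\Sigma$ for the $N_p(0,\Sigma)$ density, we obtain the standard identity
$$\int\frac{\phi_{I+A}\,\phi_{I+\tilde A}}{\phi_I}=\{\det(I+A)\det Q\,\det(I+\tilde A)\}^{-1/2}=\det(I-A\tilde A)^{-1/2}.$$
The matrix $I-A\tilde A$ is block diagonal, with blocks $I-\varepsilon^2D_uB\tilde B'D_u$ and $I-\varepsilon^2B'\tilde B$. By transposition and the identity $\det(I-XY)=\det(I-YX)$, both blocks have determinant $\det(I-\varepsilon^2B\tilde B')$. This is positive because $\|\varepsilon^2B\tilde B'\|_{\ell_1}\le k^2\varepsilon^2<1$. Since the $n$ observations are independent given $\Sigma$,
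$$E_0L_u^2=E_{B,\tilde B}\det(I-\varepsilon^2B\tilde B')^{-n}. \tag{10}$$

Now condition on $\tilde B$ and follow the construction of $B$. Let $B_t$ be the matrix after $t$ insertions, and put
$$K_t=\varepsilon^2B_t\tilde B',\qquad W_t=\det(I-K_t)^{-n}.$$
The matrix $K_t$ has nonnegative entries and $\|K_t\|_{\ell_1}\le k^2\varepsilon^2\le1/2$. In particular $W_t>0$, and $W_0=1$.

Let $i$ be the row that receives the next one, and let $e_i$ be the $i$-th coordinate vector. The vector $(I-K_t)^{-1}e_i=\sum_{r\ge0}K_t^re_i$ is nonnegative and its entries sum to at most $2$. Since $\tilde B$ is a zero-one matrix with row sums $k$, the vector $w=\tilde B'(I-K_t)^{-1}e_i$ satisfies
$$0\le w_j\le2,\qquad \sum_jw_j\le2k. \tag{11}$$
Note that $w$ is determined before the next column is chosen.

If column $j$ is chosen, then $K_{t+1}=K_t+\varepsilon^2e_ie_j'\tilde B'$. The rank-one formula $\det(G-yz')=(1-z'G^{-1}y)\det G$ gives
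$$W_{t+1}/W_t=(1-\varepsilon^2w_j)^{-n}.$$
Put $x=\varepsilon^2w_j$, so that $0\le x\le2\varepsilon^2\le1/2$. Bernoulli's inequality $(1-x)^n\ge1-nx$, the bound $(1-x)^{-1}\le e^{2x}$ and the last condition in (4) give
$$(1-x)^{-n}\le1+nx(1-x)^{-n}\le1+nxe^{4n\varepsilon^2}\le1+px.$$
By (5), $j$ is uniform on a set of at least $p/4$ columns. So (11) yields
$$E(W_{t+1}/W_t\mid B_t,\tilde B)\le1+p\varepsilon^2\cdot\frac{2k}{p/4}=1+8k\varepsilon^2.$$
There are $mk$ insertions. The right side of (10) is therefore $EW_{mk}\le(1+8k\varepsilon^2)^{mk}\le\exp(8mk^2\varepsilon^2)$. $\square$

### A.2 Proof of Equation (9)

We use two textbook facts.

- *McDiarmid's inequality* [11]. If a function $T$ of $n$ independent observations changes by at most $b$ when any one of them is changed, then $\Pr(|T-ET|>t)\le2\exp\{-2t^2/(nb^2)\}$ for $t>0$.
- *Sheppard's formula.* A centered normal pair $(U,V)$ with correlation $r$ satisfies $E[\operatorname{sgn}U\operatorname{sgn}V]=(2/\pi)\arcsin r$.

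The following lemma is a version of the concentration bounds in [10, 14]. The sign representation and the formula for the mean in its proof are classical [8, 12].

**Lemma 1.** *For $i\ne j$ and $x\ge1/4$,*
$$\Pr\big(|\hat r^s_{ij}-\sigma_{ij}|>20\pi\sqrt{x/n}\big)\le2e^{-18x}.$$

*Proof.* Let $(U_\alpha,V_\alpha)$, $1\le\alpha\le n$, be the sample values of $(f_i(X_i),f_j(X_j))$. Almost surely they have no ties and have the same ranks as the observed data. The centered rank of $U_\alpha$ is $\frac12\sum_\beta\operatorname{sgn}(U_\alpha-U_\beta)$, and the squares of the centered ranks sum to $(n^3-n)/12$. Therefore
$$\hat r_{ij}=\frac3{n^3-n}\sum_{\alpha}\sum_{\beta\ne\alpha}\sum_{\gamma\ne\alpha}\operatorname{sgn}(U_\alpha-U_\beta)\operatorname{sgn}(V_\alpha-V_\gamma).$$

Put $\rho=(6/\pi)\arcsin(\sigma_{ij}/2)\in[-1,1]$. When $\beta\ne\gamma$, the two differences have correlation $\sigma_{ij}/2$, so the summand has mean $\rho/3$. The $n(n-1)$ summands with $\beta=\gamma$ have a common mean $\tau\in[-1,1]$. Hence $E\hat r_{ij}=\{(n-2)\rho+3\tau\}/(n+1)$, and
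$$|E\hat r_{ij}-\rho|\le6/(n+1)\le3/\sqrt n\le6\sqrt{x/n}.$$

One observation enters at most $3(n-1)^2$ summands, so changing it moves $\hat r_{ij}$ by at most $18/n$. McDiarmid's inequality with $t=54\sqrt{x/n}$ now shows that $|\hat r_{ij}-\rho|\le60\sqrt{x/n}$ except with probability at most $2e^{-18x}$. The map $r\mapsto2\sin(\pi r/6)$ is $(\pi/3)$-Lipschitz and sends $\rho$ to $\sigma_{ij}$, which gives the lemma. $\square$

For $i\ne j$ put $\xi_{ij}=|\hat r^s_{ij}-\sigma_{ij}|$ and $\eta_{ij}=\xi_{ij}\mathbf 1\{\xi_{ij}>\lambda/2\}$. We claim that
$$|\hat\sigma^*_{ij}-\sigma_{ij}|\le\min\{|\sigma_{ij}|,3\lambda/2\}+\eta_{ij}. \tag{12}$$
If the entry is kept, the left side is $\xi_{ij}$, and either $\xi_{ij}=\eta_{ij}$ or $\xi_{ij}\le\lambda/2<|\sigma_{ij}|$. If it is set to zero, the left side is $|\sigma_{ij}|\le\lambda+\xi_{ij}$, and this can exceed $3\lambda/2$ only when $\xi_{ij}=\eta_{ij}$. This proves (12).

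By (2), at most $c_{n,p}t^{-q}$ off-diagonal entries of a column exceed $t$ in absolute value. So, for each $j$,
$$\sum_{i:\,i\ne j}\min\{|\sigma_{ij}|,3\lambda/2\}\le\int_0^{3\lambda/2}c_{n,p}t^{-q}\,dt\le\frac{60\pi s\delta}{1-q}.$$
Together with (12), this gives
$$\|\widehat\Sigma^*-\Sigma\|_{\ell_1}\le\frac{60\pi s\delta}{1-q}+\sum_{(i,j):\,i\ne j}\eta_{ij}. \tag{13}$$

The level $\lambda/2$ corresponds to $x=\log p$ in Lemma 1. Integrating the tail bound from that level,
$$E\eta_{ij}^2\le\frac{(20\pi)^2}{n}\Big(2p^{-18}\log p+\int_{\log p}^\infty2e^{-18x}\,dx\Big)\le\lambda^2p^{-18}.$$
By Minkowski's inequality, the last sum in (13) has $L^2$-norm at most $p^2\cdot\lambda p^{-9}=40\pi\delta p^{-7}$. This proves (9). $\square$
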